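# A short proof of the bias and variance expansions of the multivariate Szász–Mirakyan estimator for cumulative distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias and variance expansions of Lyu, Ouimet and Feng for the multivariate Szász–Mirakyan estimator of a cumulative distribution function are given a short, self-contained proof, with the same hypotheses, uniformity and remainders. The variance expansion is shown to require the mean absolute difference of two Poisson variables only up to a bounded error, and this accuracy is obtained from the convexity of the exponential function. Everything else follows by integrating one pointwise Taylor inequality. No tail bound, normal approximation theorem or Bessel function asymptotics is used. The expansions near the boundary, which previously had a separate proof, are recovered in a few lines.

**Keywords:** Bias and variance expansions, boundary layer, cdf estimation, mean difference, Poisson smoothing.

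## 1 Introduction

Smoothing the empirical cumulative distribution function (cdf) creates a bias but lowers the variance, and a smoothing method is judged by comparing the two effects. For data with nonnegative coordinates, the Poisson weights of Mirakjan (1941) and Szász (1950) are a natural choice, since none of their mass falls outside $[0,\infty)^d$. The comparison then calls for the leading term of the bias and the first two terms of the variance.

For $d=1$, the resulting estimator is due to Hanebeck and Klar (2021), who adapted the analysis of Bernstein estimators by Leblanc (2012a). Ouimet (2021) identified the constant in the second term of the variance by means of a local limit theorem. These variance expansions are pointwise and give no rate for the remainder. Lyu et al. (2026) then treated every dimension, with one smoothing parameter per coordinate. Their main result, Theorem 2.2, is uniform on compact subsets of $(0,\infty)^d$ and has a sharper variance remainder. Their results on mean squared error, deficiency and asymptotic normality are deduced from it. Its proof truncates the Poisson weights to shrinking neighborhoods, controls the discarded terms by exponential tail bounds, and takes the mean absolute value of a Skellam variable from the theory of normal approximation. A further argument of several pages gives their Theorem 3.1 on the boundary layer. The present paper derives both theorems from two elementary inequalities.

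We first recall the estimator. Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent observations with cdf $F$ supported on $[0,\infty)^d$, and let $F_n(\boldsymbol x)=n^{-1}\sum_{i=1}^n\mathbf 1\{\boldsymbol X_i\le \boldsymbol x\}$. For $\boldsymbol m\in\mathbb N^d$ and $\boldsymbol x\in[0,\infty)^d$, set

$$
F_{\boldsymbol m,n}(\boldsymbol x)=\sum_{\boldsymbol k\in\mathbb N_0^d}F_n\Big(\frac{k_1}{m_1},\dots,\frac{k_d}{m_d}\Big)\prod_{j=1}^d e^{-m_jx_j}\frac{(m_jx_j)^{k_j}}{k_j!}.
$$

Let $\boldsymbol Y$ be a random vector, independent of the sample, whose coordinates are independent and satisfy $m_jY_j\sim\mathrm{Poi}(m_jx_j)$. Then

$$
F_{\boldsymbol m,n}(\boldsymbol x)=\frac1n\sum_{i=1}^n\psi(\boldsymbol X_i),\qquad \psi(\boldsymbol z)=\mathsf P(\boldsymbol z\le \boldsymbol Y). \tag{1.1}
$$

Three quantities appear in the expansions:

$$
\sigma^2(\boldsymbol x)=F(\boldsymbol x)\{1-F(\boldsymbol x)\},\qquad h=\sum_{j=1}^d\frac{x_j}{m_j},\qquad \gamma(\lambda)=\frac12\,\mathsf E|K-K'|,
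$$

where $K$ and $K'$ are independent $\mathrm{Poi}(\lambda)$ variables.

Inequalities between vectors and the minimum $\wedge$ are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $m_{\min}=\min_j m_j$. All limits are taken as $m_{\min}\to\infty$. Thus $u=O(v)$ means that $|u|\le Cv$ for large $m_{\min}$, and $u=o(v)$ means that, for each $\varepsilon>0$, $|u|\le\varepsilon v$ for large $m_{\min}$. Constants and thresholds may depend on $F$, on $d$ and on the set over which uniformity is claimed. They never depend on $n$.

Section 2 states the interior expansions and compares their proof with earlier ones. Section 3 deals with the boundary layer, and Section 4 contains some closing comments. All proofs are collected in Appendix A.

## 2 Interior properties

The interior theorem needs only the following smoothness condition.

**Assumption 1.** *$F\in C^2((0,\infty)^d)$.*

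Assumption 1 of Lyu et al. (2026) also lists local bounds on the derivatives. These follow from continuity, so the two assumptions are equivalent.

### 2.1 Bias and variance expansions

The first proposition leaves $\gamma$ unevaluated and measures errors by $h$, the total variance of the weights. In this form it applies equally in the interior and at the boundary, where derivatives are understood to be one-sided.

**Proposition 2.1.** *Let $S\subseteq[0,\infty)^d$ be compact, and let $F$ be of class $C^2$ on a neighborhood of $S$ relative to $[0,\infty)^d$. Then, uniformly for $\boldsymbol x\in S$ and $n\ge1$,*

$$
\mathsf{Bias}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\frac12\sum_{j=1}^d\frac{x_j}{m_j}\,\partial^2_{x_jx_j}F(\boldsymbol x)+o(h), \tag{2.1}
$$

$$
n\,\mathsf{Var}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\sigma^2(\boldsymbol x)-\sum_{j=1}^d\frac{\gamma(m_jx_j)}{m_j}\,\partial_{x_j}F(\boldsymbol x)+O(h). \tag{2.2}
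$$

*Proof.* See Appendix A.1. ∎

In (2.2), $\gamma$ is divided by $m_j$. A bounded error in $\gamma$ therefore costs only $O(m_{\min}^{-1})$, and the following estimate suffices.

**Proposition 2.2.** *For every $\lambda\ge0$,*

$$
0\le\sqrt{\frac{\lambda}{\pi}}-\gamma(\lambda)\le\frac15 .
$$

*Proof.* See Appendix A.2. ∎

Substituting the second proposition into the first gives the main theorem.

**Theorem 2.3** (Lyu et al., 2026, Theorem 2.2). *Under Assumption 1, let $S\subseteq(0,\infty)^d$ be compact. Then, uniformly for $\boldsymbol x\in S$ and $n\ge1$,*

$$
\mathsf{Bias}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\frac12\sum_{j=1}^d\frac{x_j}{m_j}\,\partial^2_{x_jx_j}F(\boldsymbol x)+o(m_{\min}^{-1}),
$$

$$
\mathsf{Var}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=n^{-1}\sigma^2(\boldsymbol x)-n^{-1}\sum_{j=1}^d m_j^{-1/2}\,\partial_{x_j}F(\boldsymbol x)\sqrt{\frac{x_j}{\pi}}+O(n^{-1}m_{\min}^{-1}).
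$$

*Proof.* See Appendix A.3. ∎

No restriction is placed on the ratios $m_i/m_j$. The proof also never uses a lower bound on $x_j$. Consequently, if $F$ is $C^2$ up to the boundary, both expansions are uniform on compact subsets of the closed orthant.

### 2.2 Relation to earlier proofs

Like the earlier proofs, ours writes the second moment of a summand in (1.1) as the expectation of $F$ at the minimum of two independent copies of $\boldsymbol Y$; see Ouimet (2021), Lafaye de Micheaux and Ouimet (2021) and Lyu et al. (2026). The simplification lies in the two steps that remain.

The first is the evaluation of $\gamma$. The local limit theorem in Ouimet (2021, Lemma 3.6) yields $\gamma(\lambda)=\sqrt{\lambda/\pi}+o(\sqrt\lambda)$ as $\lambda\to\infty$, which is too weak for Theorem 2.3. Lyu et al. (2026) use the error $O(\lambda^{-1/2})$, for which they refer to Bhattacharya and Rao (2010). This extra accuracy is then absorbed by the Taylor remainder. One could instead appeal to an $L^1$ Berry–Esseen theorem, or to the asymptotics of modified Bessel functions in the formula of Ramasubban (1958),

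$$
\gamma(\lambda)=\lambda e^{-2\lambda}\{I_0(2\lambda)+I_1(2\lambda)\}. \tag{2.3}
$$

Each of these routes rests on an outside asymptotic theorem. Here we write $\gamma$ as an integral of a characteristic function, a classical device for absolute moments (von Bahr, 1965; von Bahr and Esseen, 1965). The inequality $e^{-\theta s}-e^{-s}\le1-\theta$ then removes $\lambda$ from the error altogether, so there is no limit to analyze.

The second step is the control of the Taylor remainder. We dominate it on the whole orthant by a small quadratic term plus a quartic term. This idea belongs to the theory of positive linear operators (Mamedov, 1959; Korovkin, 1960). Volkov (2026, Theorem 4.1) uses a version of it for a class of univariate operators that includes the Szász–Mirakyan operator. Because the inequality is pointwise, it can be applied to $\boldsymbol Y$ and to the minimum at the same time. This removes the shrinking radius, the truncated moments, the tail bounds and the Hölder estimates of the original proof.

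## 3 Near boundary properties

When $x_j=\lambda_j/m_j$ with bounded $\lambda_j$, the quantity $h$ is $O(m_{\min}^{-2})$. The remainders in Proposition 2.1 then shrink by themselves, and no new expansion is needed. The following condition is implied by Assumption 2 of Lyu et al. (2026).

**Assumption 2.** *$F$ has a density, and $F\in C^2([0,a]^d)$ for some $a>0$.*

Write $\boldsymbol x^{(j,0)}$ for the vector $\boldsymbol x$ with its $j$th coordinate replaced by zero.

**Theorem 3.1** (cf. Lyu et al., 2026, Theorem 3.1). *Under Assumption 2, let $L>0$ and $x_j=\lambda_j/m_j$ for $1\le j\le d$. Then, uniformly for $(\lambda_1,\dots,\lambda_d)\in[0,L]^d$ and $n\ge1$,*

$$
\mathsf{Bias}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\frac12\sum_{j=1}^d\frac{\lambda_j}{m_j^2}\,\partial^2_{x_jx_j}F(\boldsymbol x^{(j,0)})+o(m_{\min}^{-2}), \tag{3.1}
$$

$$
n\,\mathsf{Var}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\sigma^2(\boldsymbol x)-\sum_{j=1}^d\frac{\gamma(\lambda_j)}{m_j}\,\partial_{x_j}F(\boldsymbol x)+O(m_{\min}^{-2}). \tag{3.2}
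$$

*In particular, $\mathsf{Var}(F_{\boldsymbol m,n}(\boldsymbol x))=n^{-1}\sigma^2(\boldsymbol x)+O(n^{-1}m_{\min}^{-1})$. The estimator vanishes almost surely when some $\lambda_j$ is zero.*

*Proof.* See Appendix A.4. ∎

Equation (3.2) makes explicit a term that the original statement leaves in the remainder, and this term can be as large as $\sigma^2$ itself. For example, let $d=1$ and $F'(0)>0$, and fix $\lambda>0$. Then $\sigma^2(\lambda/m)=\lambda F'(0)/m+O(m^{-2})$, so

$$
\frac{\mathsf{Var}(F_{m,n}(\lambda/m))}{\mathsf{Var}(F_n(\lambda/m))}\longrightarrow1-\frac{\gamma(\lambda)}{\lambda}<1 .
$$

In relative terms, therefore, the variance reduction persists in the boundary layer. The same factor, written through (2.3), was found for Bernstein estimators by Leblanc (2012b) and Ouimet (2022, Theorem 4). Lemmas 3 and 4 of the latter paper are counterparts of Proposition 2.1 on the simplex, for $F$ of class $C^3$.

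## 4 Concluding remarks

The interior and boundary expansions of the Szász–Mirakyan estimator are two cases of Proposition 2.1. They differ only in the size of $h$ and in whether $\gamma(\lambda)$ is replaced by $\sqrt{\lambda/\pi}$. The Poisson distribution enters through its mean, its second and fourth central moments, and the modulus of its characteristic function.

Since Theorem 2.3 keeps the original remainders and uniformity, the consequences drawn from it by Lyu et al. (2026, Corollaries 2.3 and 2.4, Theorems 2.5 and 2.6) follow by their arguments without change.

## Appendix A Proofs of results

### A.1 Proof of Proposition 2.1

*Moments of the estimator.* Let $\boldsymbol Y'$ be an independent copy of $\boldsymbol Y$, so that $\psi(\boldsymbol z)^2=\mathsf P(\boldsymbol z\le\boldsymbol Y\wedge\boldsymbol Y')$. By (1.1) and Fubini's theorem,

$$
\mathsf E F_{\boldsymbol m,n}(\boldsymbol x)=\mathsf E F(\boldsymbol Y),\qquad n\,\mathsf{Var}\big(F_{\boldsymbol m,n}(\boldsymbol x)\big)=\mathsf E F(\boldsymbol Y\wedge\boldsymbol Y')-\{\mathsf E F(\boldsymbol Y)\}^2. \tag{A.1}
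$$

*The Taylor remainder.* Let $H$ be the Hessian of $F$. For $\boldsymbol x\in S$ and $\boldsymbol y\in[0,\infty)^d$, define $R$ by

$$
F(\boldsymbol y)=F(\boldsymbol x)+\nabla F(\boldsymbol x)^\top(\boldsymbol y-\boldsymbol x)+\tfrac12(\boldsymbol y-\boldsymbol x)^\top H(\boldsymbol x)(\boldsymbol y-\boldsymbol x)+R(\boldsymbol x,\boldsymbol y). \tag{A.2}
$$

For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all these $\boldsymbol x$ and $\boldsymbol y$,

$$
|R(\boldsymbol x,\boldsymbol y)|\le\varepsilon r^2+C_\varepsilon r^4,\qquad r=\|\boldsymbol y-\boldsymbol x\|. \tag{A.3}
$$

Indeed, the orthant is convex and $H$ is uniformly continuous near $S$, so Taylor's formula gives $\delta>0$ such that $|R|\le\varepsilon r^2$ whenever $r\le\delta$. If $r>\delta$ and $M$ bounds $\|\nabla F\|$ and $\|H\|$ on $S$, then $0\le F\le1$ gives $|R|\le1+Mr+Mr^2\le(\delta^{-4}+M\delta^{-3}+M\delta^{-2})r^4$.

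A $\mathrm{Poi}(\lambda)$ variable has variance $\lambda$ and fourth central moment $3\lambda^2+\lambda$. Hence $\mathsf E\|\boldsymbol Y-\boldsymbol x\|^2=h$ and, with $v_j=x_j/m_j$,

$$
\mathsf E\|\boldsymbol Y-\boldsymbol x\|^4=\sum_{j}\Big(3v_j^2+\frac{v_j}{m_j^2}\Big)+\sum_{i\ne j}v_iv_j\le h\,(3h+m_{\min}^{-2}).
$$

Let $\boldsymbol W$ be either $\boldsymbol Y$ or $\boldsymbol Y\wedge\boldsymbol Y'$. Each $W_j$ equals $Y_j$ or $Y_j'$, so $\|\boldsymbol W-\boldsymbol x\|^2\le\|\boldsymbol Y-\boldsymbol x\|^2+\|\boldsymbol Y'-\boldsymbol x\|^2$. With (A.3), this yields

$$
\mathsf E\|\boldsymbol W-\boldsymbol x\|^2\le2h,\qquad \mathsf E|R(\boldsymbol x,\boldsymbol W)|\le h\,\{2\varepsilon+4C_\varepsilon(3h+m_{\min}^{-2})\}. \tag{A.4}
$$

Since $h\to0$ uniformly on $S$ and $\varepsilon$ is arbitrary, $\mathsf E|R(\boldsymbol x,\boldsymbol W)|=o(h)$ uniformly on $S$.

*Bias.* Put $\boldsymbol y=\boldsymbol Y$ in (A.2) and take expectations. The vector $\boldsymbol Y$ has mean $\boldsymbol x$ and covariance matrix $\mathrm{diag}(v_1,\dots,v_d)$, so (2.1) follows from (A.1).

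*Variance.* Put $\boldsymbol y=\boldsymbol Y\wedge\boldsymbol Y'$ in (A.2) and take expectations. The quadratic term is $O(h)$ by (A.4). From $Y_j\wedge Y_j'=\frac12(Y_j+Y_j'-|Y_j-Y_j'|)$ we get $\mathsf E(Y_j\wedge Y_j')-x_j=-\gamma(m_jx_j)/m_j$. Thus

$$
\mathsf E F(\boldsymbol Y\wedge\boldsymbol Y')=F(\boldsymbol x)-\sum_{j=1}^d\frac{\gamma(m_jx_j)}{m_j}\,\partial_{x_j}F(\boldsymbol x)+O(h).
$$

By (2.1), $\{\mathsf EF(\boldsymbol Y)\}^2=F(\boldsymbol x)^2+O(h)$. Subtracting as in (A.1) gives (2.2). ∎

### A.2 Proof of Proposition 2.2

Rescaling the Dirichlet integral $\int_0^\infty(1-\cos t)\,t^{-2}\,\mathrm dt=\pi/2$ gives

$$
\frac{|z|}{2}=\frac1\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,\mathrm dt,\qquad z\in\mathbb R.
$$

Take $z=K-K'$, for which

$$
\mathsf E\cos\{t(K-K')\}=|\mathsf Ee^{\mathrm itK}|^2=e^{-\theta(t)\lambda t^2},\qquad \theta(t)=\frac{2(1-\cos t)}{t^2}\in[0,1].
$$

We then have

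$$
\gamma(\lambda)=\frac1\pi\int_0^\infty\frac{1-e^{-\theta(t)\lambda t^2}}{t^2}\,\mathrm dt,\qquad \sqrt{\frac\lambda\pi}=\frac1\pi\int_0^\infty\frac{1-e^{-\lambda t^2}}{t^2}\,\mathrm dt. \tag{A.5}
$$

The first identity follows from Tonelli's theorem. In the second, integration by parts turns the integral into $\int_0^\infty2\lambda e^{-\lambda t^2}\,\mathrm dt=\sqrt{\pi\lambda}$.

For $s\ge0$ and $\theta\in[0,1]$, convexity gives $e^{-\theta s}\le\theta e^{-s}+1-\theta$, and therefore

$$
0\le e^{-\theta s}-e^{-s}\le1-\theta.
$$

Moreover, $1-\theta(t)\le\min(1,t^2/12)$, because $\cos t\le1-t^2/2+t^4/24$. Subtracting the two identities in (A.5) and taking $s=\lambda t^2$, we obtain

$$
0\le\sqrt{\frac\lambda\pi}-\gamma(\lambda)\le\frac1\pi\int_0^\infty\min\Big(\frac1{t^2},\frac1{12}\Big)\,\mathrm dt=\frac1{\pi\sqrt3}<\frac15 .\qquad∎
$$

### A.3 Proof of Theorem 2.3

Apply Proposition 2.1. On $S$, we have $h=O(m_{\min}^{-1})$ and $\nabla F$ is bounded. By Proposition 2.2,

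$$
\bigg|\frac{\gamma(m_jx_j)}{m_j}-m_j^{-1/2}\sqrt{\frac{x_j}{\pi}}\bigg|\le\frac1{5m_j}.
$$

Hence (2.1) and (2.2) give the two stated expansions. ∎

### A.4 Proof of Theorem 3.1

Apply Proposition 2.1 with $S=[0,a/2]^d$, which contains $\boldsymbol x$ once $m_{\min}\ge2L/a$. Here $h\le dL\,m_{\min}^{-2}$, so (2.2) gives (3.2). Since $\|\boldsymbol x-\boldsymbol x^{(j,0)}\|\le L/m_{\min}$ and $H$ is uniformly continuous on $S$, (2.1) gives (3.1). The sum in (3.2) is $O(m_{\min}^{-1})$ because $\gamma(\lambda_j)\le\sqrt{L/\pi}$.

Finally, if $\lambda_j=0$, then $Y_j=0$. As $F$ has a density, the $j$th coordinate of each observation is almost surely positive, so every summand in (1.1) vanishes almost surely. ∎
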